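\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corr}{Corollary}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nz}[1]{\Vert #1\Vert_{\cZ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Forecasting of Unknown Linear Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the next value of a signal can be forecast from $n$ noisy samples, when the signal obeys an unknown linear recurrence of order $s$ with characteristic roots in the closed unit disc. Nothing is assumed about the amplitude of the signal or about the separation and multiplicity of the roots. We give a forecaster which:
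\begin{enumerate}
\item
Has mean square error $O(\sigma^2s^2\log n/n)$ at noise level $\sigma$. This is the minimax rate for $s\le n^{1/2-\epsilon}$. Earlier efficient methods lead to $s^4/n$, up to logarithms.
\item
Solves a single convex program, and does not need to know $s$.
\end{enumerate}
We also prove a conjecture of Ostrovskii \cite{Ost} on causal reproducing filters, which identifies the obstacle met by the earlier methods.
\end{abstract}

\section{Introduction}
This paper is about forecasting a signal whose dynamics are linear but unknown. The forecaster sees $x_1,\dots,x_n$ in additive noise and has to estimate $x_{n+1}$. It is told only that the signal obeys some linear recurrence of order at most $s$ with no exponentially growing mode. Examples are polynomial trends, sums of $s$ complex sinusoids with arbitrary frequencies, damped oscillations, and the free output of a marginally stable linear system with arbitrary Jordan blocks.

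If the recurrence is known, this is linear regression, and the squared error is of order $\sigma^2s^2/n$ for the worst recurrence. The study of unknown recurrences was begun by Nemirovski \cite{Nem}. For \emph{denoising}, where the error is averaged over the observed window, Ostrovskii \cite{Ost} showed that ignorance of the recurrence costs only logarithmic factors. For \emph{forecasting}, the available bounds lose a power of $s$, and it was not known whether this loss is necessary.

We show that it is not. For $s\le n^{1/2-\epsilon}$ the minimax squared error at confidence $1-\delta$ is
\[
\Theta\left(\frac{\sigma^2s^2\log(n/\delta)}{n}\right),
\]
and it is attained in polynomial time. We then derive an online filter whose total error is $O(\sigma^2s^2\log^2T)$ on every interval on which the signal obeys some such recurrence.

One step of our proof resembles an idea of Garber and Hazan \cite{GH} from universal filtering. A single square loss has almost no curvature. They sum the losses over a block and add a term that vanishes at the filter actually played, which makes the block loss strongly convex. We add to the recurrence a term that vanishes on the true signal, chosen so that the loss on one block becomes strongly convex. The main work is to show that this term can be confined to a set of frequencies of measure $O(s/n)$, however the roots are clustered.

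\subsection{Related Work}
Juditsky and Nemirovski \cite{JN} and Harchaoui et al.\ \cite{HJNO} showed how to imitate, by convex programming, an unknown filter of Euclidean norm $\rho/\sqrt n$ that reproduces the signal. Their estimators control the $\ell_1$ norm of the Fourier transform of the filter. For causal filters and roots on the unit circle one can take $\rho$ of order $s$ up to logarithms, and the least squares estimators of \cite{OHJN16,OHJN18} then have pointwise squared error $\tilde O(\sigma^2s^6/n)$.

The closest work is \cite{Ost}. It gives a denoiser with average squared error $\tilde O(\sigma^2s/n)$. For roots in the closed disc it constructs causal filters whose normalized Fourier $\ell_2$ and $\ell_1$ norms are of order $s$ and $s^2$. It proves that the first order is optimal and conjectures that the second is too. Combining its causal estimator with the pointwise argument of \cite{OHJN16} leads to $\tilde O(\sigma^2s^4/n)$, and we know of no better bound for an efficient forecaster. If computation is ignored, one can project the denoised signal on the nonconvex signal class and extrapolate, which gives $\tilde O(\sigma^2s^3/n)$. An argument that uses only the existence of a good filter of norm $\rho/\sqrt n$ cannot reach our rate, since on that larger class the pointwise squared error is $\Omega(\sigma^2\rho^4\log n/n)$ for $\rho$ up to a small power of $n$ \cite{HJNO}.

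Regret bounds for predicting linear dynamical systems, such as \cite{HLSZZ,Ghai}, allow inputs or process noise, which we do not. They depend on the magnitude of the trajectory or on the conditioning of the system, and here both are unrestricted.

Several of our tools have precedents. Comparing two filters through their product goes back to \cite{Nem,JN}, and our objective is a convex form of the selection rule of Goldenshluger and Lepski \cite{GL}. Our penalty is a discretized Besov norm, related to the atomic norm of \cite{SBTR}. Averaging the rows of a low rank matrix to get a filter with small spectrum is taken from \cite{Ost}. The key lemma uses a Bernstein-type inequality for rational functions, of the kind studied in \cite{Dya}. The logarithm in the lower bound comes from the argument for sums of sparse vectors \cite{CCT,HJNO}.

\section{Preliminaries}

\subsection{Filters and polynomials}
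We identify a sequence $f_0,f_1,\dots$ with the series $f(z)=\sum_jf_jz^j$. Let $m$ be the uniform probability measure on the unit circle and let $\Vert f\Vert_p$ be the norm of $L^p(m)$, so that $\Vert f\Vert_2^2=\sum_j|f_j|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line. We have not tried to optimize constants.

Let $S_tf=\sum_{j\le t}f_jz^j$, and let $V_Nf=\frac1N\sum_{t=N}^{2N-1}S_tf$ be the de la Vall\'ee Poussin mean. We use four classical facts, found in \cite{DL,Gar}.
\begin{enumerate}
\item[(F1)] (Bernstein) A polynomial $f$ of degree at most $k$ has $\Vert f'\Vert_p\le k\Vert f\Vert_p$ for $p=1,\infty$.
\item[(F2)] (de la Vall\'ee Poussin, Jackson) If $f$ is analytic on the closed disc, then $\Vert V_Nf\Vert_\infty\le3\Vert f\Vert_\infty$, $\Vert(V_Nf)'\Vert_1\le3\Vert f'\Vert_1$ and $\Vert V_Nf-f\Vert_1\le C\Vert f'\Vert_1/N$.
\item[(F3)] (Hardy--Littlewood) If $U$ is positive and harmonic in the disc, then $m\{\zeta:\sup_{r<1}U(r\zeta)\ge u\}\le CU(0)/u$.
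\item[(F4)] (Kolmogorov) If $|\zeta_k|=1$ and $a_k\in\mathbb C$, then $m\{z:|\sum_ka_k/(1-\bar\zeta_kz)|>u\}\le C\sum_k|a_k|/u$.
\end{enumerate}

\subsection{Problem Setting}
Call a polynomial \emph{admissible} if it has the form $A(z)=\prod_i(1-w_iz)$ with $0<|w_i|\le1$. The class $\cX_{n,s}$ consists of all $x\in\mathbb C^{n+1}$ for which there is an admissible $A$ of degree at most $s$ with
\[
\sum_jA_jx_{t-j}=0\qquad\text{for }\deg A<t\le n+1 .
\]
By the Cayley--Hamilton theorem it contains $x_t=a^\top H^tb$ for all $a,b\in\mathbb C^s$ and every invertible $s\times s$ matrix $H$ of spectral radius at most $1$.

The forecaster observes $y_t=x_t+\xi_t$ for $1\le t\le n$. We assume that for a known $\sigma>0$, all vectors $a$ and all $u>0$,
\begin{equation}\label{eq:noise}
\Pr\Big[\Big|\sum_ta_t\xi_t\Big|>u\sigma\Vert a\Vert_2\Big]\le4e^{-u^2/4}.
\end{equation}
This holds for real or complex Gaussian white noise of variance at most $\sigma^2$, and for independent zero-mean noise bounded by $\sigma$.

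For a polynomial $f$ of degree at most $n$ write $\ip fx=\sum_jf_jx_{n+1-j}$ for the output of the filter $f$ at time $n+1$. If $f(0)=0$ then $\ip fy$ can be computed from the observations. If $x$ obeys the recurrence $A$, then
\begin{equation}\label{eq:annihilate}
\ip fx=0\qquad\text{whenever $A$ divides $f$ and $\deg f\le n$.}
\end{equation}
Hence a filter $\phi$ with $\phi(0)=0$ and $A\mid1-\phi$ forecasts $x_{n+1}$ without bias.

\subsection{Using a Multiscale Norm}
Let $L=\lceil\log_2(2n)\rceil$ and $r_l=1-2^{-l}$. Define the grid $\cZ=\{r_l\zeta:1\le l\le L,\ \zeta^n=1\}$ and set
\[
\nz f=\sum_{l=1}^L2^{-l/2}\,\frac1n\sum_{\zeta^n=1}|f'(r_l\zeta)| .
\]
Roughly, the $l$-th term is a Fourier $\ell_1$ norm of the part of the filter that looks $2^l$ steps into the past. Our filters are chosen from the compact convex set
\[
\cK=\{\phi:\ \deg\phi\le n/2,\ \ \phi(0)=0,\ \ |\phi(z)|\le49\text{ for all }z\in\cZ\}.
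\]
The norm has two useful properties. First, the product rule gives
\begin{equation}\label{eq:product}
\nz{\psi(1-\phi)}\le50\nz\psi+49\nz\phi\qquad\text{for }\phi,\psi\in\cK .
\end{equation}
Second, it controls the noise passed by all filters at once.

\begin{lemma}\label{lem:noise}
There is a random variable $Z$, a function of the noise alone, such that $\Pr[Z>11\sigma u]\le4nLe^{-u^2/4}$ for all $u>0$, and $|\ip f\xi|\le Z\nz f$ for all $f$ with $f(0)=0$ and $\deg f\le n$.
\end{lemma}

\begin{proof}
For $1\le j\le n$ let $a_j=j\sum_{l=1}^L2^{-l}r_l^{2j-2}$. The term with $2j\le2^l<4j$ shows that $a_j\ge1/(4e)\ge1/11$. Let $G(z)=\sum_{j=1}^n\xi_{n+1-j}z^{j-1}/a_j$. Orthogonality on the roots of unity gives
\[
\ip f\xi=\sum_{l=1}^L2^{-l}\,\frac1n\sum_{\zeta^n=1}f'(r_l\zeta)\,G(r_l\bar\zeta).
\]
So we may take $Z=\max_{l,\zeta}2^{-l/2}|G(r_l\zeta)|$. Each of these $nL$ linear forms in the noise has a coefficient vector of squared norm at most $121\cdot2^{-l}/(1-r_l^2)\le121$. Now apply (\ref{eq:noise}) and a union bound.
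\end{proof}

\section{A Convex Minimax Forecaster}
The algorithm looks for a filter $\phi$ of small norm whose residuals cannot be extrapolated to a large value by any other filter $\psi$ of small norm.

\begin{algorithm}
\caption{RecurrenceForecast}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $y_1,\dots,y_n$, $\sigma>0$, $\delta\in(0,1)$.
\STATE $\lambda\leftarrow1100\,\sigma\sqrt{\log(4nL/\delta)}$.
\STATE Let $\hat\phi$ minimize over $\cK$ the function
\[
F(\phi)=\lambda\nz\phi+\max_{\psi\in\cK}\Big\{|\ip{\psi(1-\phi)}y|-\lambda\nz\psi\Big\}.
\]
\STATE Output $\hat x_{n+1}=\ip{\hat\phi}y$.
\end{algorithmic}
\end{algorithm}

Since $\cK$ is invariant under multiplication by scalars of modulus one, the modulus in $F$ can be replaced by the real part. The inner problem is then a strictly feasible second order cone program. Dualizing it turns step 3 into one such program with $O(n\log n)$ variables and constraints, which is solvable in polynomial time. The proof shows that an optimization error $\eta$ adds at most $\eta$ to $|\hat x_{n+1}-x_{n+1}|$.

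Our main results are an upper bound and a matching lower bound.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,C_0>0$ such that the following holds for $1\le s^2\le c_0n$. With probability at least $1-\delta$, simultaneously for all $x\in\cX_{n,s}$, Algorithm \ref{alg:main} satisfies
\[
|\hat x_{n+1}-x_{n+1}|\le C_0\,\sigma s\sqrt{\frac{\log(n/\delta)}n}.
\]
When run with $\delta=n^{-5}$ it satisfies $\mathbb E|\hat x_{n+1}-x_{n+1}|^2\le C\sigma^2s^2\log n/n$ for all $x\in\cX_{n,s}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let the $\xi_t$ be independent circular complex Gaussians with $\mathbb E|\xi_t|^2=\sigma^2$. Let $1\le s^2\le n$ and $\delta\le1/16$. For every forecaster there is an $x\in\cX_{n,s}$ such that, with probability greater than $\delta$,
\[
|\hat x_{n+1}-x_{n+1}|\ge c\,\sigma s\sqrt{\frac{\log(n/(s^2\delta))}n}.
\]
\end{theorem}

\begin{corr}
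Fix $\epsilon>0$, and let $1\le s\le\min\{n^{1/2-\epsilon},\sqrt{c_0n}\}$. For the noise of Theorem \ref{thm:lower},
\[
\inf_{\hat x}\ \sup_{x\in\cX_{n,s}}\mathbb E|\hat x_{n+1}-x_{n+1}|^2=\Theta\left(\frac{\sigma^2s^2\log n}n\right),
\]
with constants depending only on $\epsilon$.
\end{corr}

When $s=n^{1/2-o(1)}$ the two theorems still agree in the powers of $s$ and $n$, but we do not determine the logarithmic factor.

Theorem \ref{thm:upper} rests on the existence of an unbiased filter of small multiscale norm.

\begin{lemma}\label{lem:filter}
Let $A$ be admissible of degree at most $s$, where $s^2\le c_0n$. There is a $\phi^*\in\cK$ such that $A$ divides $1-\phi^*$ and $\nz{\phi^*}\le Cs/\sqrt n$.
\end{lemma}

The use of several scales is essential. The single scale counterpart of $\nz\phi$, used in \cite{JN,HJNO,OHJN16,Ost}, is $n^{-1/2}\sum_{\zeta^n=1}|\phi(\zeta)|$. The next theorem shows that for polynomial signals this quantity is $\Omega(s^2/\sqrt n)$, which confirms the conjecture of \cite{Ost} mentioned above.

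\begin{theorem}\label{thm:conj}
Let $1\le s^2\le n$. If $\deg\phi<n$ and $(1-z)^s$ divides $1-\phi$, then $\sum_{\zeta^n=1}|\phi(\zeta)|\ge cs^2$.
\end{theorem}

Here is the idea behind Lemma \ref{lem:filter}. Suppose we fit a solution $x'$ of the recurrence to the signal $x$ on a block of $N$ steps. When roots cluster, the error $h=x'-x$ may be exponentially larger on the next block than on this one. In this sense the block loss has almost no curvature. We restore curvature by a term that, like the one in \cite{GH}, vanishes at the point of interest. For a polynomial $D$ of our choice, replace the recurrence $Ax'=0$ by
\[
Ax'+(D-A)(x'-x)=0 .
\]
The true signal is still a solution, but the error now obeys the recurrence $D$. The key lemma chooses $D$ so that the loss on a single block is strongly convex with respect to the norm of the entire error sequence. It also shows that all the roots that have to be moved lie over a small set of frequencies.

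\begin{lemma}\label{lem:key}
Let $A=\prod_{i=1}^s(1-w_iz)$ be admissible and let $N>8s$. There are $\mu_1,\dots,\mu_s$, with $\mu_i/w_i\in(0,1]$ and $d_i:=1-|\mu_i|>0$, such that $D=\prod_i(1-\mu_iz)$ has the following properties.
\begin{enumerate}
\item[(a)] Every $h=p/D$ with $\deg p<s$ satisfies $\sum_{t=0}^{N-1}|h_t|^2\ge\frac12\sum_{t=0}^\infty|h_t|^2$.
\item[(b)] Call $i$ \emph{moved} if $\mu_i\ne w_i$. Let $I_i$ be the closed arc of length $2d_i$ centered at $\bar\mu_i/|\mu_i|$. The union of the arcs $I_i$ over the moved $i$ has length at most $Cs/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=N/8>s$ and write $\mu_i=\rho_iw_i/|w_i|$. Choose the $\rho_i$, subject to $0<\rho_i\le|w_i|$ and $\rho_i<1$, to maximize
\[
\Phi=\sum_{i,j}\log|1-\bar\mu_i\mu_j|+(\Lambda-s)\sum_i\log\rho_i .
\]
All terms are bounded above, and one of them tends to $-\infty$ if some $\rho_i$ tends to $0$ or $1$. Hence the maximum is attained. Define
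\[
U(z)=\sum_j\mathrm{Re}\,\frac{1+\mu_jz}{1-\mu_jz}=\sum_j\frac{1-|\mu_jz|^2}{|1-\mu_jz|^2}.
\]
This function is positive and harmonic on the closed disc, and $U(0)=s$. Differentiation gives
\[
\rho_i\frac{\partial\Phi}{\partial\rho_i}=-2\sum_j\mathrm{Re}\,\frac{\bar\mu_i\mu_j}{1-\bar\mu_i\mu_j}+\Lambda-s=\Lambda-U(\bar\mu_i).
\]
We may always decrease $\rho_i$, and we may increase it if $i$ is moved. Therefore
\begin{equation}\label{eq:kkt}
U(\bar\mu_i)\le\Lambda\ \text{ for all }i,\qquad U(\bar\mu_i)=\Lambda\ \text{ for moved }i .
\end{equation}

To prove (a), fix $z$ on the circle and let $i$ minimize $|1-\mu_iz|=|z-\bar\mu_i|$. For every $j$,
\[
|1-\mu_j\bar\mu_i|\le|1-\mu_jz|+|z-\bar\mu_i|\le2|1-\mu_jz|,
\]
and $1-|\mu_j\bar\mu_i|^2\ge1-|\mu_j|^2$. Thus $U(z)\le4U(\bar\mu_i)\le N/2$ on the whole circle.

For $z=e^{\mathrm i\theta}$ let $\Theta(z)=z^s\overline{D(z)}/D(z)=\prod_j(z-\bar\mu_j)/(1-\mu_jz)$. Then $|\Theta|=1$ and $\partial_\theta\arg\Theta=U$. Given $h=p/D$, put $\tilde h=\bar z\Theta\bar h=z^{s-1}\bar p/D$. On the circle $z^{s-1}\bar p$ is a polynomial, so $\tilde h$ extends analytically to the closed disc. Any $f$ analytic on the closed disc satisfies $\sum_tt|f_t|^2=\int\mathrm{Im}(\bar f\,\partial_\theta f)\,dm$. Moreover
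\[
\mathrm{Im}\big(\overline{\tilde h}\,\partial_\theta\tilde h\big)=(U-1)|h|^2-\mathrm{Im}\big(\bar h\,\partial_\theta h\big).
\]
Integrating, we get
\[
N\sum_{t\ge N}|h_t|^2\le\sum_tt|h_t|^2+\sum_tt|\tilde h_t|^2=\int(U-1)|h|^2\,dm\le\frac N2\Vert h\Vert_2^2,
\]
which is (a).

To prove (b), let $i$ be moved and let $\zeta\in I_i$. For every $j$ we have $|\rho_i\zeta-\bar\mu_i|\le d_i\le|1-\mu_j\bar\mu_i|$, and so $|1-\mu_j\rho_i\zeta|\le2|1-\mu_j\bar\mu_i|$. By (\ref{eq:kkt}), $U(\rho_i\zeta)\ge U(\bar\mu_i)/4=\Lambda/4$. Fact (F3) now bounds the measure of the union by $Cs/\Lambda$.
\end{proof}

Part (a) lets us replace the infinite filter $A/D$ by a polynomial of degree less than $2N$ that is still an exact multiple of $A$. Exactness matters because the signal can be arbitrarily large. Part (b) yields the bound on the multiscale norm. These two steps, and the proofs of the theorems, are in the appendix.

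\section{An Interval-Adaptive Filter}
We now let the recurrence change at unknown times, and ask for a guarantee on every interval, in the spirit of \cite{GH}. The signal $x_1,\dots,x_T$ is arbitrary, the noise satisfies (\ref{eq:noise}), and $x_t$ is to be estimated from $y_1,\dots,y_t$. Algorithm \ref{alg:adaptive} runs the forecaster on windows of dyadic lengths and combines the results by intersecting confidence sets, as in \cite{GN}.

\begin{algorithm}
\caption{IntervalFilter}
\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE Input: $s\ge1$, $T\ge2$, $\sigma>0$, $\delta\in(0,1)$.
\FOR{$t=1,\dots,T$}
\STATE Start a list with the disc of center $y_t$ and radius $2\sigma\sqrt{\log(4T^2/\delta)}$.
\FOR{each power of two $n$ with $s^2/c_0\le n<t$, in increasing order}
\STATE Run Algorithm \ref{alg:main} on $y_{t-n},\dots,y_{t-1}$ with parameters $\sigma$ and $\delta/T^2$.
\STATE Append the disc of radius $C_0\sigma s\sqrt{\log(nT^2/\delta)/n}$ around its output.
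\ENDFOR
\STATE Take the longest prefix of the list whose discs have a common point, and output such a point as $\hat x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
With probability at least $1-\delta$ the following holds for Algorithm \ref{alg:adaptive}. For every interval $I\subseteq[T]$ such that the restriction of $x$ to $I$ obeys an admissible recurrence of order at most $s$,
\[
\sum_{t\in I}|\hat x_t-x_t|^2\le C\sigma^2s^2\log(T/\delta)\log(e|I|).
\]
\end{theorem}

The bound does not depend on the amplitude of the signal, or on its behavior outside $I$. The proof is in the appendix.

\appendix

\section{Proof of Lemma \ref{lem:filter}}
If $A=1$ take $\phi^*=0$. Otherwise we may assume that $\deg A=s\ge1$. Let $N=\lfloor n/8\rfloor$. For small $c_0$ we have $N>8s$, so Lemma \ref{lem:key} applies. Put
\[
B=\frac AD=\prod_{i\text{ moved}}b_i,\qquad b_i(z)=\frac{1-w_iz}{1-\mu_iz}.
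\]
Let $J_\alpha$ be the connected components of the union in Lemma \ref{lem:key}(b). Let $\ell_\alpha$ be the length of $J_\alpha$, let $k_\alpha$ be the number of moved $i$ with $I_i\subseteq J_\alpha$, and let $\Gamma_\alpha=k_\alpha\ell_\alpha$. We have $\sum_\alpha k_\alpha\le s$ and $\sum_\alpha\ell_\alpha\le Cs/N$. For small $c_0$, using Cauchy--Schwarz in the second bound,
\begin{equation}\label{eq:Gamma}
\sum_\alpha\Gamma_\alpha\le\frac{Cs^2}N\le\frac14,\qquad\sum_\alpha\sqrt{\Gamma_\alpha}\le\frac{Cs}{\sqrt N}.
\end{equation}
The phase of $B$ can turn rapidly near each $J_\alpha$. We damp this oscillation with one more factor per component. Pick $\zeta_\alpha$ with $\bar\zeta_\alpha\in J_\alpha$ and set
\[
W=\prod_\alpha W_\alpha,\qquad W_\alpha(z)=\frac{1-\zeta_\alpha z}{1-(1-\Gamma_\alpha)\zeta_\alpha z}.
\]

Each $b_i$ and each $W_\alpha$ has the form $b=(1-wz)/(1-\mu z)$, with $|w|\le1$ and $\mu/w\in(0,1)$. Such a function maps the closed unit disc onto the disc whose diameter is the real segment from $\frac{1-|w|}{1-|\mu|}$ to $\frac{1+|w|}{1+|\mu|}$. Therefore
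\[
\Vert b\Vert_\infty\le1+|w-\mu|,\qquad|b'(z)|=\frac{|w-\mu|}{|1-\mu z|^2},\qquad\Vert b'\Vert_1=\frac{|w-\mu|}{1-|\mu|^2}\le1 .
\]
For $W_\alpha$ we have $|w-\mu|=\Gamma_\alpha$. For $b_i$ with $I_i\subseteq J_\alpha$ we have $|w_i-\mu_i|\le d_i\le\ell_\alpha$. By (\ref{eq:Gamma}) these displacements sum to at most $1/2$. So the product of any subset of the factors is bounded by $e^{1/2}\le2$ on the disc. In particular,
\begin{equation}\label{eq:BW}
\Vert B\Vert_\infty,\ \Vert W\Vert_\infty\le2,\qquad\Vert B'\Vert_1,\ \Vert W'\Vert_1\le2s .
\end{equation}

We work with a continuous version of the norm. Let $\nu$ be the measure on the disc that puts mass $2^{-l/2}$ uniformly on the circle of radius $r_l$, for every $l\ge1$. Let $\Vert f\Vert_\nu=\int|f'|\,d\nu$.

\begin{claim}\label{cl:norm}
$\Vert WB\Vert_\nu\le Cs/\sqrt N$.
\end{claim}

\begin{proof}
Let $|\mu|\le1$, $v(z)=|1-\mu z|$ and $\tau>0$. The set $\{v\le\tau\}$ meets only circles with $2^{-l}\le\tau$, and it contains a fraction at most $2\tau$ of each. Hence $\nu\{v\le\tau\}\le C\tau^{3/2}$. Summing over dyadic ranges of $v$ gives
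\begin{equation}\label{eq:shells}
\int_{v\ge\tau}v^{-2}\,d\nu\le C\tau^{-1/2},\qquad\int_{v\le\tau}v^{-1}\,d\nu\le C\tau^{1/2}.
\end{equation}
By the product rule and the bound on partial products,
\[
|(WB)'|\le2\sum_\alpha\Big(|W_\alpha'|+\sum_{i\text{ moved},\ I_i\subseteq J_\alpha}|W_\alpha|\,|b_i'|\Big).
\]
The denominator of $W_\alpha$ has modulus at least $\Gamma_\alpha$, so (\ref{eq:shells}) gives $\int|W_\alpha'|\,d\nu\le C\sqrt{\Gamma_\alpha}$.

Now fix a moved $i$ with $I_i\subseteq J_\alpha$, and let $v=|1-\mu_iz|$, so that $v\ge d_i$. Since $|\mu_i-\zeta_\alpha|\le2\ell_\alpha$,
\[
|W_\alpha(z)|\le\min\Big\{2,\frac{v+2\ell_\alpha}{\Gamma_\alpha}\Big\}\le\min\Big\{2,\frac v{\Gamma_\alpha}\Big\}+\frac2{k_\alpha}.
\]
Also $|b_i'|\le d_i/v^2$. We apply (\ref{eq:shells}) with $\tau=\Gamma_\alpha$ to the first term and with $\tau=d_i$ to the second. Using $d_i\le\ell_\alpha=\Gamma_\alpha/k_\alpha$, we obtain
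\[
\int|W_\alpha|\,|b_i'|\,d\nu\le C\Big(\frac{d_i}{\sqrt{\Gamma_\alpha}}+\frac{\sqrt{d_i}}{k_\alpha}\Big)\le\frac{C\sqrt{\Gamma_\alpha}}{k_\alpha}.
\]
Thus component $\alpha$ contributes at most $C\sqrt{\Gamma_\alpha}$ in total, and (\ref{eq:Gamma}) completes the proof.
\end{proof}

The second claim is where the curvature of the block loss is used.

\begin{claim}\label{cl:finite}
There is a polynomial $Q$ of degree less than $2N$, divisible by $A$, with $Q(0)=1$ and
\[
\Vert Q\Vert_\infty\le8,\qquad\Vert Q'\Vert_1\le Cs,\qquad\Vert Q-B\Vert_1\le Cs/N .
\]
\end{claim}

\begin{proof}
Let $\cS=\{p/A:\deg p<s\}$, viewed as a space of power series. For $x=p/A\in\cS$ let $h=Bx=p/D$. The first $N$ coefficients of $h$ depend only on the first $N$ coefficients of $x$. By Lemma \ref{lem:key}(a) and (\ref{eq:BW}),
\[
\sum_{t=N}^{2N-1}|h_t|^2\le\sum_{t=0}^{N-1}|h_t|^2\le4\sum_{u=0}^{N-1}|x_u|^2 .
\]
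So $(x_u)_{0\le u<N}\mapsto(h_t)_{N\le t<2N}$ is a well defined linear map of norm at most $2$ on an $s$-dimensional subspace of $\mathbb C^N$. Extend it by zero on the orthogonal complement. This gives a matrix $(E_{tu})$ of rank at most $s$ and operator norm at most $2$.

For $N\le t<2N$ define
\[
Q_t(z)=S_tB(z)-\sum_{u=0}^{N-1}E_{tu}z^{t-u}.
\]
Then $\deg Q_t\le t$ and $Q_t(0)=1$. For every $x\in\cS$, the coefficient of $z^t$ in $Q_tx$ is $h_t-\sum_uE_{tu}x_u=0$. The first $s$ coefficients of $x\in\cS$ are arbitrary and determine $x$, so the polynomials of degree at most $t$ with this vanishing property form a space of dimension $t+1-s$. That space contains every $Aq$ with $\deg q\le t-s$, because $Aq\cdot p/A=qp$ has degree less than $t$. These multiples already span $t+1-s$ dimensions. Hence $A$ divides $Q_t$.

Now average over the block:
\[
Q=\frac1N\sum_{t=N}^{2N-1}Q_t=V_NB-g,\qquad g(z)=\frac1N\sum_{t,u}E_{tu}z^{t-u}.
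\]
On the circle, the vectors $(z^t)_t$ and $(z^{-u})_u$ have norm $\sqrt N$, so $\Vert g\Vert_\infty\le2$. By the singular value decomposition, $Ng$ is a sum of at most $s$ terms $\beta f_1\bar f_2$ with $0\le\beta\le2$ and $\Vert f_1\Vert_2=\Vert f_2\Vert_2=1$. Thus $\Vert g\Vert_1\le2s/N$, and $\Vert g'\Vert_1\le4s$ by (F1). The three bounds now follow from (F2) and (\ref{eq:BW}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Let $P=(V_NW)\,Q$ and $\phi^*=1-P$. Then $A$ divides $P$, $P(0)=1$, $\deg P<4N\le n/2$ and $\Vert P\Vert_\infty\le6\cdot8=48$. By the maximum principle, $\phi^*\in\cK$.

Let $R=P-WB=(V_NW-W)Q+W(Q-B)$. By (F2), (\ref{eq:BW}) and Claim \ref{cl:finite}, we have $\Vert R\Vert_1\le Cs/N$ and $\Vert R'\Vert_1\le Cs$. The mean of $|R'|$ on the circle of radius $r_l$ is at most $\Vert R'\Vert_1$, since such means increase with the radius. By Cauchy's formula it is also at most $\Vert R\Vert_1/(1-r_l^2)\le2^l\Vert R\Vert_1$. Therefore
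\[
\Vert R\Vert_\nu\le Cs\sum_{l\ge1}2^{-l/2}\min\{1,2^l/N\}\le\frac{Cs}{\sqrt N}.
\]
Together with Claim \ref{cl:norm}, this gives $\Vert\phi^*\Vert_\nu\le Cs/\sqrt N$.

It remains to pass to the grid. Let $f$ be a polynomial of degree less than $n$. Comparing $|f|$ at each root of unity with its mean on the adjacent arc, and then using (F1), gives
\[
\frac1n\sum_{\zeta^n=1}|f(\zeta)|\le\Vert f\Vert_1+\frac{2\pi}n\Vert f'\Vert_1\le8\Vert f\Vert_1 .
\]
Taking $f(z)=(\phi^*)'(r_lz)$ for each $l$ yields $\nz{\phi^*}\le8\Vert\phi^*\Vert_\nu\le Cs/\sqrt n$.
\end{proof}

\section{Proof of Theorems \ref{thm:upper}, \ref{thm:adaptive}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $x$ obey the recurrence $A$. Take $\phi^*$ from Lemma \ref{lem:filter} and $Z$ from Lemma \ref{lem:noise}. Let $\kappa=\max_{\phi\in\cK}\nz\phi$ and $\Delta=\kappa\,(50Z-\lambda)_+$, so that
\[
50Z\nz\phi\le\lambda\nz\phi+\Delta\qquad\text{for all }\phi\in\cK .
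\]
For $\psi\in\cK$, (\ref{eq:annihilate}) gives $\ip{\psi(1-\phi^*)}y=\ip{\psi(1-\phi^*)}\xi$. By (\ref{eq:product}) this has modulus at most $50Z(\nz\psi+\nz{\phi^*})$. Hence
\begin{equation}\label{eq:Fstar}
F(\hat\phi)\le F(\phi^*)\le2\lambda\nz{\phi^*}+2\Delta .
\end{equation}
Again by (\ref{eq:annihilate}), $\ip{(1-\phi^*)(1-\hat\phi)}x=0$. It follows that
\begin{align*}
x_{n+1}-\hat x_{n+1}&=\ip{1-\hat\phi}x-\ip{\hat\phi}\xi\\
&=\ip{\phi^*(1-\hat\phi)}y-\ip{\phi^*(1-\hat\phi)+\hat\phi}\xi .
\end{align*}
Taking $\psi=\phi^*$ in the definition of $F(\hat\phi)$ bounds the modulus of the first term by $F(\hat\phi)-\lambda\nz{\hat\phi}+\lambda\nz{\phi^*}$. By (\ref{eq:product}), the second term has modulus at most
\[
50Z\big(\nz{\phi^*}+\nz{\hat\phi}\big)\le\lambda\nz{\phi^*}+\lambda\nz{\hat\phi}+2\Delta .
\]
Adding the two bounds and using (\ref{eq:Fstar}),
\begin{equation}\label{eq:final}
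|x_{n+1}-\hat x_{n+1}|\le4\lambda\nz{\phi^*}+4\Delta\le\frac{C\lambda s}{\sqrt n}+4\Delta .
\end{equation}
By Lemma \ref{lem:noise} and the choice of $\lambda$, for all $u\ge0$ we have $\Pr[50Z>\lambda+550\sigma u]\le\delta e^{-u^2/4}$. In particular $\Delta=0$ with probability at least $1-\delta$. This event does not depend on $x$, which proves the first statement.

The same tail bound gives $\mathbb E\Delta^2\le C\kappa^2\sigma^2\delta$. For $\phi\in\cK$, Fourier inversion on the grid points of radius $r_L$ shows that $|\phi_j|\le49r_L^{-j}\le C$. Hence $\kappa\le Cn^2$. With $\delta=n^{-5}$ we get $\mathbb E\Delta^2\le C\sigma^2/n$, and (\ref{eq:final}) gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
The algorithm forms at most $T^2$ discs. By (\ref{eq:noise}), Theorem \ref{thm:upper} and a union bound, the following holds with probability at least $1-\delta$ for all $t$. The first disc contains $x_t$, and so does the disc of every window length $n$ for which $(x_{t-n},\dots,x_t)\in\cX_{n,s}$.

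Let $I$ be as in the theorem, let $r$ be its first point, and let $t\in I$. The first disc and the discs with $n\le t-r$ form a prefix of the list, and they all contain $x_t$. So they all contain $\hat x_t$ too. If $t-r\ge2s^2/c_0$, one of them has $n\ge(t-r)/2$. Otherwise we use the first disc. In both cases
\[
|\hat x_t-x_t|^2\le\frac{C\sigma^2s^2\log(T/\delta)}{t-r+1}.
\]
Summing over $t\in I$ gives the theorem.
\end{proof}

\section{Proof of Theorems \ref{thm:lower}, \ref{thm:conj}}
Both proofs use the following consequence of Jensen's formula.

\begin{claim}\label{cl:jensen}
Suppose that $\deg\phi\le n$, $(1-z)^s$ divides $1-\phi$, $\Vert\phi\Vert_\infty\le s^2$ and $|\phi(0)|\le1/2$. Then
\[
|\phi(0)|+\int\log(1+|\phi|^2)\,dm\ge\frac{s^2}{2\pi e^4n}.
\]
\end{claim}

\begin{proof}
The polynomial $f=1-\phi^2$ has degree at most $2n$ and a zero of order at least $s$ at $1$. Also $\Vert f\Vert_\infty\le1+s^4\le e^{2s}$. Taylor's formula in $\theta$ and (F1) give
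\[
|f(e^{\mathrm i\theta})|\le e^{2s}\frac{(2n|\theta|)^s}{s!}\le e^{2s}\Big(\frac{2en|\theta|}s\Big)^s .
\]
So $|f|\le e^{-s}$ on the arc $|\theta|\le s/(2e^4n)$, which has measure $s/(2\pi e^4n)$. Elsewhere we use $|f|\le1+|\phi|^2$. By Jensen's formula,
\[
-|\phi(0)|\le\log|f(0)|\le\int\log|f|\,dm\le\int\log(1+|\phi|^2)\,dm-\frac{s^2}{2\pi e^4n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We give two testing problems. In each, the null signal is $x=0$, and the alternative has a fixed value $x_{n+1}=\gamma$. A forecast with error less than $|\gamma|/2$ decides the test correctly. So it suffices to show that the two error probabilities of every test sum to more than $2\delta$.

\emph{Polynomial signals.} Consider the polynomials in $t$ of degree less than $s$, with the norm $(\sum_{t=1}^n|x_t|^2)^{1/2}$. They belong to $\cX_{n,s}$. By the Riesz representation theorem, the functional $x\mapsto x_{n+1}$ on this space equals $\ip\phi x$ for some $\phi$ with $\phi(0)=0$ and $\deg\phi\le n$, and the norm of the functional is $\Vert\phi\Vert_2$. The filter $1-\phi$ annihilates all these polynomials, so $(1-z)^s$ divides it.

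If $\Vert\phi\Vert_2^2\le s^2/n$ then $\Vert\phi\Vert_\infty\le s$, and Claim \ref{cl:jensen} gives $\Vert\phi\Vert_2^2\ge cs^2/n$. Thus this last bound holds in all cases (see also \cite{Ost}). Hence there is a polynomial signal with
\[
\sum_{t=1}^n|x_t|^2=\sigma^2\log\frac1{8\delta},\qquad|x_{n+1}|^2\ge\frac{c\,\sigma^2s^2}n\log\frac1\delta ,
\]
where we used $\delta\le1/16$. The Kullback--Leibler divergence between this alternative and the null is $\mathrm{KL}=\log(1/(8\delta))$. By the Bretagnolle--Huber inequality \cite{Tsy}, the errors of any test sum to at least $\frac12e^{-\mathrm{KL}}=4\delta$.

\emph{Hidden frequencies.} Let $S$ be a uniformly random $s$-subset of $\{1,\dots,n\}$, and let
\[
x^S_t=a\sum_{k\in S}e^{2\pi\mathrm ik(t-n-1)/n},\qquad a^2=\frac{\sigma^2\beta}{2n},\qquad\beta=\log\Big(1+\frac n{2s^2}\Big).
\]
Then $x^S\in\cX_{n,s}$, $x^S_{n+1}=sa$ and $\sum_{t\le n}x_t^S\overline{x_t^{S'}}=a^2n|S\cap S'|$. The second moment under the null of the likelihood ratio of this mixture is
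\[
\mathbb E_{S,S'}\,e^{\beta|S\cap S'|}\le\Big(1+\frac sn(e^\beta-1)\Big)^s\le e^{1/2}.
\]
Here $S'$ is an independent copy of $S$, and the first inequality is the comparison of sampling with and without replacement \cite{Hoe}. The total variation distance from the null is therefore at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. So the errors of any test sum to at least $1/2>2\delta$.

The larger of the two separations has $|\gamma|^2\ge c\sigma^2s^2(\log(1/\delta)+\beta)/n$, and $\log(1/\delta)+\beta\ge c\log(n/(s^2\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
Let $M=\sum_{\zeta^n=1}|\phi(\zeta)|$. We may assume that $M\le s^2/2$. Lagrange interpolation gives
\[
\phi(z)=\frac{1-z^n}n\sum_{\zeta^n=1}\frac{\phi(\zeta)}{1-\bar\zeta z}.
\]
Hence $\Vert\phi\Vert_\infty\le M\le s^2$ and $|\phi(0)|\le M/n\le1/2$. By (F4), $m\{|\phi|>u\}\le CM/(nu)$, and so
\[
\int\log(1+|\phi|^2)\,dm=\int_0^\infty\frac{2u}{1+u^2}\,m\{|\phi|>u\}\,du\le\frac{CM}n .
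\]
Claim \ref{cl:jensen} now gives $M\ge cs^2$.
\end{proof}

\end{document}
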